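# An elementary proof of the homotopy feasibility test for semidefinite programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hauenstein, Liddell, McPherson, and Zhang showed that, for a semidefinite program with independent and consistent linear constraints, a homotopy path tracked in projective space distinguishes the four feasibility types. We give a short, self-contained proof of this result for primal and dual problems. We also prove their underlying convergence theorem for feasible pairs with zero duality gap. The path converges because an oscillating path would give one polynomial system infinitely many nonsingular solutions, which a determinant rules out. An orthogonality relation identifies the endpoint, and a least squares problem classifies the feasibility types. No duality theorem, central path theory, or result from algebraic geometry is assumed.

## 1. Introduction

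Let $A_1,\dots,A_m,C$ be real symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. Write $\langle U,V\rangle=\operatorname{trace}(UV)$, $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, $\mathcal A^*y=\sum_i y_iA_i$, and $N=(n^2+n)/2$. These data define the semidefinite program

$$\text{minimize } \langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0 \tag{SDP-P}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad C-\mathcal A^*y=S,\quad S\succeq0. \tag{SDP-D}$$

Feasible points satisfy

$$\langle C,X\rangle-b^Ty=\langle X,S\rangle\ge0, \tag{1}$$

so a feasible pair with $SX=0$ is optimal. We use the two assumptions of [6]:

- **(A1)** $\mathcal A^*$ is injective, i.e., the $A_i$ are linearly independent.
- **(A2)** $\mathcal AX=b$ has a symmetric solution.

The main result of Hauenstein, Liddell, McPherson, and Zhang [6] is a feasibility test with two parts. First, the optimal value of an auxiliary program, together with whether it is attained, determines the feasibility type [6, Thms. 3.1, 3.5]. Second, a smooth homotopy path solves this program in projective space [6, Thms. 3.2, 3.6], by a general convergence argument [6, Thms. 2.3, 2.7]. We prove all six theorems under their original hypotheses.

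The proofs in [6] rest on strong duality under Slater's condition, the dichotomy between weak and strong infeasibility [7], the theory of the central path, and parameter homotopies [9]. The other convergence proofs we know that do not require strict complementarity use real algebraic geometry. Halická, de Klerk, and Roos [5] apply the curve selection lemma. The shortest route quotes the fact that a bounded semialgebraic path has a limit, e.g., see [1, §1], and recent work [8] also proceeds through semialgebraic functions. Here, this step is replaced by Lemmas 2.1 and 2.2, which need only linear algebra and calculus. Strong duality is replaced by the observation that the auxiliary program reduces to a question about one linear subspace, which least squares answers.

Several ingredients are known. The determinant in Lemma 2.1 is a multivariate Bezoutian, e.g., see [2]. Dedieu, Malajovich, and Shub [3] counted hyperplane crossings through polynomial systems to bound the curvature of central paths in linear programming. The barrier and orthogonality arguments are standard, e.g., see [4, Chap. 3], and [10, 11] for infeasible paths. For limits of perturbed optimal values under weaker hypotheses, see [12]. The least squares step is the classical nearest point proof of Gordan's alternative, cf. [13]. Our contribution is to combine these ideas so that none of the larger theories is needed.

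Section 2 treats the primal-dual homotopy, and Section 3 derives the feasibility tests. Section 4 gives an example concerning endpoints at infinity, and Section 5 concludes.

## 2. Solution paths and their endpoints

### 2.1. Projective space

A solution of a square system is *nonsingular* if the Jacobian matrix is invertible there. The following is a weak form of Bézout's theorem.

**Lemma 2.1.** *For a polynomial map $F:\mathbb R^k\to\mathbb R^k$, the system $F=0$ has finitely many nonsingular solutions.*

**Proof.** For a nonsingular solution $a$, let $B_a(z)=\int_0^1 JF(a+s(z-a))\,ds$, so that $F(z)=B_a(z)(z-a)$. The polynomial $\det B_a(z)$ is nonzero at $a$ and vanishes at every other solution. These polynomials are therefore linearly independent. Their degrees are at most $k\deg F$, so there are finitely many of them. □

Given a path $y:(0,1]\to\mathbb R^m$, call a rational function of $(y,\mu)$ *regular* if its denominator is nonzero at every point $(y(\mu),\mu)$.

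**Lemma 2.2.** *Let $y:(0,1]\to\mathbb R^m$ be analytic with $g(y(\mu),\mu)\equiv0$, where $g$ consists of $m$ regular rational functions and $J_yg$ is invertible along the path. For every vector $x$ of regular rational functions, the projective point $[1,x(y(\mu),\mu)]$ converges as $\mu\to0^+$.*

**Proof.** Put $w=(1,x)$. Real projective space is compact and embeds in the space of matrices by $[w]\mapsto ww^T/w^Tw$. It thus suffices to show, for each entry $f$ of this matrix, that the bounded analytic function $\varphi(\mu)=f(y(\mu),\mu)$ has a limit.

Suppose that it does not. Then $\varphi$ is nonconstant, so its critical points are isolated and hence countable. Choose $c$ strictly between $\liminf\varphi$ and $\limsup\varphi$ that is not a critical value. By continuity, $\varphi(\mu)=c$ for infinitely many $\mu$.

Each such $\mu$ gives a nonsingular solution $(y(\mu),\mu)$ of the square system $g=0$, $f=c$. Indeed, the kernel of the full Jacobian of $g$ is spanned by $(\dot y,1)$, and the derivative of $f$ in that direction is $\dot\varphi\neq0$. Clearing denominators only multiplies the rows of the Jacobian at these solutions by nonzero numbers. This contradicts Lemma 2.1. □

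We call the limit of $[1,x]$ *finite* if its first coordinate is nonzero. This happens exactly when $x$ stays bounded, and then $x$ itself converges.

### 2.2. Primal-dual homotopy

Choose any $\widehat y\in\mathbb R^m$ and $\widehat S\succ0$, and put

$$\widehat X=\widehat S^{-1},\qquad b_\mu=(1-\mu)b+\mu\mathcal A\widehat X,\qquad C_\mu=(1-\mu)C+\mu(\widehat S+\mathcal A^*\widehat y).$$

At $\mu=1$, the point $(\widehat X,\widehat S,\widehat y)$ solves

$$\mathcal AX=b_\mu,\qquad C_\mu-\mathcal A^*y=S,\qquad SX=\mu I. \tag{H}$$

The homotopy of [6, §2.4] is the case $\widehat S=C-\mathcal A^*\widehat y-\sigma I$, for which $C_\mu=C-\mu\sigma I$.

**Theorem 2.3.** *Suppose that (A1) holds and that (SDP-P) and (SDP-D) are both feasible.*

1. *For each $\mu\in(0,1]$, (H) has exactly one solution with $X,S\succ0$. These solutions form an analytic path starting at $(\widehat X,\widehat S,\widehat y)$. The path is nonsingular: the Jacobian of (H) in $(X,S,y)$ has full column rank along it.*
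2. *As $\mu\to0^+$, the point $[1,x]$ converges for every vector $x$ of affine functions of $(X,S,y,\mu)$. In particular, $([1,X],[1,S,y])$ converges to an endpoint in $\mathbb P^N\times\mathbb P^{N+m}$.*
3. *If the duality gap is zero, then $\langle C,X\rangle$ and $b^Ty$ converge to the common optimal value, and each finite component of the endpoint is an optimizer. Both components are finite if and only if both optimal values are attained.*
4. *If both programs are strictly feasible, the endpoint is a finite pair of optimizers with $SX=0$.*

**Proof.** Take any feasible points $X^0$ and $(S^0,y^0)$, and let

$$(X_\mu,S_\mu,y_\mu)=(1-\mu)(X^0,S^0,y^0)+\mu(\widehat X,\widehat S,\widehat y).$$

For $\mu\in(0,1]$, this point satisfies the linear equations of (H), and $X_\mu,S_\mu\succ0$.

*Part 1.* Substituting $S=C_\mu-\mathcal A^*y$ and $X=\mu S^{-1}$ reduces (H) to

$$g(y,\mu):=\mu\mathcal A(S^{-1})-b_\mu=0.$$

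For fixed $\mu$, $g$ is the gradient of

$$\psi(y)=\langle X_\mu,S\rangle-\mu\log\det S$$

on the open convex set $\{y: S\succ0\}$, which contains $y_\mu$. If $s_j$ are the eigenvalues of $S$ and $\epsilon=\lambda_{\min}(X_\mu)>0$, then $\psi\ge\sum_j(\epsilon s_j-\mu\log s_j)$. On a sublevel set of $\psi$, the $s_j$ therefore stay in a compact subinterval of $(0,\infty)$. By (A1), the sublevel sets are compact, so $\psi$ has a minimizer. Also by (A1),

$$h^T(J_yg)h=\mu\,\big\|S^{-1/2}(\mathcal A^*h)S^{-1/2}\big\|^2>0\qquad\text{for }h\neq0.$$

Hence the minimizer $y(\mu)$ is the only zero of $g$ with $S\succ0$, and it is analytic by the implicit function theorem. In the linearization of (H), the last two equations determine $\delta S$ and $\delta X$ from $\delta y$, and the first becomes $(J_yg)\delta y=0$. This proves nonsingularity.

*Part 2.* The entries of $g$, $X$, and $S$ are regular rational functions of $(y,\mu)$, since $\det S\ne0$ on the path. Apply Lemma 2.2.

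*Part 3.* Since $X-X_\mu\in\ker\mathcal A$ is orthogonal to $S-S_\mu\in\operatorname{range}\mathcal A^*$, we have $\langle X,S_\mu\rangle+\langle X_\mu,S\rangle=n\mu+\langle X_\mu,S_\mu\rangle$. That is,

$$(1-\mu)\big(\langle X,S^0\rangle+\langle X^0,S\rangle\big)+\mu\big(\langle X,\widehat S\rangle+\langle\widehat X,S\rangle\big)=\langle X^0,S^0\rangle+O(\mu). \tag{2}$$

The four inner products on the left are nonnegative. So, as $\mu\to0^+$, both $\langle X,S^0\rangle$ and $\langle X^0,S\rangle$ lie between $0$ and $\langle X^0,S^0\rangle+O(\mu)$. Moreover,

$$\langle C,X\rangle=b_\mu^Ty^0+\langle X,S^0\rangle,\qquad b^Ty=\langle C_\mu,X^0\rangle-\langle X^0,S\rangle.$$

By (1), the upper and lower limits of both objectives lie in $[\,b^Ty^0,\langle C,X^0\rangle\,]$. The path does not depend on the feasible points chosen. With zero gap, these intervals have only the optimal value in common, so both objectives converge to it.

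A finite component of the endpoint is feasible by continuity, and hence optimal. Conversely, if both values are attained, choose $X^0$ and $(S^0,y^0)$ optimal. Then $\langle X^0,S^0\rangle=0$, and (2) gives $\langle X,\widehat S\rangle+\langle\widehat X,S\rangle=O(1)$. Since $\widehat X,\widehat S\succ0$, this bounds $X$ and $S$, and (A1) then bounds $y$.

*Part 4.* Choose $X^0,S^0\succ0$. Now the first term of (2) bounds the path as $\mu\to0^+$. The endpoint is therefore finite and feasible, with $SX=0$. □

**Remark 1.** Parts 1, 2, and 4 give [6, Thm. 2.3], and parts 1–3 give [6, Thm. 2.7]. The latter says that the projective endpoint corresponds to a solution, without defining this at infinity. By continuity, the endpoint satisfies the homogenization of (H) at $\mu=0$. Part 3 shows in addition that the path recovers the optimal value, as used in the examples of [6].

**Remark 2.** To make (H) square, one may keep only a triangular part or the symmetric part of $SX-\mu I$. The path remains nonsingular. Indeed, the linearization of $SX$ is $SR$ with $R=\delta X+\mu S^{-1}(\delta S)S^{-1}$, and $SR$ is similar to the symmetric matrix $S^{1/2}RS^{1/2}$. If $SR$ is strictly triangular or skew-symmetric, it has no nonzero real eigenvalue, so it is zero.

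## 3. Testing for feasibility

Primal and dual feasibility both ask whether an affine space $G+K$ meets the positive semidefinite cone, where $G$ is a symmetric matrix and $K$ is a linear space of symmetric matrices. We call $G+K$:

- *strictly feasible* if it contains a positive definite matrix;
- *feasible but not strictly feasible* if it meets the cone, but only in singular matrices;
- *weakly infeasible* if it misses the cone but has distance zero from it;
- *strongly infeasible* if it misses the cone and has an *improving ray*, i.e., some $Y\succeq0$ in $K^\perp$ with $\langle G,Y\rangle<0$.

An improving ray gives $\langle Q-Z,Y\rangle\ge-\langle G,Y\rangle>0$ for all $Q\succeq0$ and $Z\in G+K$, so it forces a positive distance from the cone. The four types are therefore mutually exclusive. That they are exhaustive will follow from Theorem 3.1.

### 3.1. A common test

Fix $M>0$ and write $\oplus$ for the block diagonal sum. Consider the programs

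$$\text{minimize }\lambda\quad\text{subject to}\quad Z\in G+K,\quad (Z+\lambda I)\oplus(\lambda+M)\succeq0 \tag{3}$$

and

$$\text{maximize }-\langle G,Y\rangle-\gamma M\quad\text{subject to}\quad Y\in K^\perp,\quad \operatorname{trace}Y+\gamma=1,\quad Y\oplus\gamma\succeq0, \tag{4}$$

with optimal values $\overline p$ and $\overline d$.

**Theorem 3.1.** *The value $\overline p=\overline d$ is finite and is attained in (4). Moreover, $G+K$ is*

1. *strictly feasible if and only if $\overline p<0$;*
2. *feasible but not strictly feasible if and only if $\overline p=0$ and (3) attains it;*
3. *weakly infeasible if and only if $\overline p=0$ and (3) does not attain it;*
4. *strongly infeasible if and only if $\overline p>0$.*

**Proof.** Program (3) is feasible for large $\lambda$ and requires $\lambda\ge-M$, so $\overline p$ is finite. For $Z\in G+K$, $\lambda\in\mathbb R$, and $(Y,\gamma)$ feasible in (4),

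$$\big\langle (Z+\lambda I)\oplus(\lambda+M),\,Y\oplus\gamma\big\rangle=\lambda+\langle G,Y\rangle+\gamma M. \tag{5}$$

Hence $\overline d\le\overline p$.

Let $U=(G+\overline pI)\oplus(\overline p+M)$, and let $W$ be the linear space of matrices $tU+(B\oplus0)$ with $t\in\mathbb R$ and $B\in K$. No such matrix is positive definite. Otherwise its last entry would force $t>0$. Then $(Z,\lambda)=(G+B/t,\overline p)$ would satisfy the inequality in (3) strictly, and $\lambda$ could be decreased.

On the compact convex set $\Delta=\{Y\oplus\gamma\succeq0:\operatorname{trace}Y+\gamma=1\}$, choose $V$ whose orthogonal projection $R$ onto $W$ has least norm. Differentiating along the segment from $V$ to any $V'\in\Delta$ gives

$$\langle R,V'\rangle\ge\langle R,V\rangle=\|R\|^2.$$

Since $R$ is block diagonal, the minimum of the left side over $\Delta$ is $\lambda_{\min}(R)$. As $R\in W$ is not positive definite, $R=0$. Thus $V=Y\oplus\gamma$ is orthogonal to $W$. Orthogonality to $K\oplus0$ makes it feasible in (4), and orthogonality to $U$ gives it the value $\overline p$ by (5).

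For the classification, (3) has a feasible point with $\lambda<0$ exactly when $G+K$ contains some $Z\succ0$, and one with $\lambda=0$ exactly when it contains some $Z\succeq0$. This proves the first two "if" statements. If $\overline p=0$ is not attained, then $G+K$ misses the cone, while feasible points with $\lambda\to0$ show that its distance from the cone is zero. If $\overline p>0$, the matrix $Y$ above is an improving ray, since $-\langle G,Y\rangle=\overline p+\gamma M>0$. The four conditions on (3) are exhaustive and the four types are mutually exclusive, so the converses follow. □

To solve these programs, choose any $\widehat Z\succ0$, and put $\widehat Y=\widehat Z^{-1}$ and $t_\mu=\mu(\operatorname{trace}\widehat Y+M^{-1}-1)$. Consider the homotopy

$$\begin{gathered} Z\in(1-\mu)G+\mu\widehat Z+K,\qquad Y\in\mu\widehat Y+K^\perp,\\ \operatorname{trace}Y+\gamma=1+t_\mu,\qquad (Z+\lambda I)Y=\mu I,\qquad(\lambda+M)\gamma=\mu. \end{gathered} \tag{6}$$

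**Theorem 3.2.** *The solution path of (6) starting from $(Z,\lambda,Y,\gamma)=(\widehat Z,0,\widehat Y,M^{-1})$ at $\mu=1$ is analytic and nonsingular on $(0,1]$. As $\mu\to0^+$:*

1. *$\lambda\to\overline p$, and $(Y,\gamma)$ converges to an optimizer of (4);*
2. *$[1,x]$ converges for every vector $x$ of affine functions of $(Z,\lambda,\mu)$;*
3. *the limit of $[1,Z,\lambda]$ is finite if and only if (3) attains its value, and it is then an optimizer.*

**Proof.** Let $B_1,\dots,B_k$ be a basis of $K$. Consider (SDP-P) and (SDP-D) of order $n+1$ with data

$$C'=G\oplus M,\qquad A_j'=B_j\oplus0\ \ (j\le k),\qquad A'_{k+1}=I,\qquad b'=(0,\dots,0,1),$$

which satisfy (A1). Put

$$S'=(Z+\lambda I)\oplus(\lambda+M),\qquad y'_{k+1}=-\lambda,\qquad X'=Y\oplus\gamma.$$

Restricting $X'$ to block diagonal form loses nothing: erasing its off-diagonal blocks preserves feasibility and objective value, and $X'=\mu S'^{-1}$ is block diagonal on the path.

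The two programs are now (4) and (3), with the objectives negated. By Theorem 3.1, they are feasible with zero gap and (4) attains its value. For $\widehat y'=0$ and $\widehat S'=\widehat Z\oplus M$, the homotopy (H) is (6). Finally, $X'\succ0$ is bounded because its trace is $1+t_\mu$. All claims now follow from parts 1–3 of Theorem 2.3. □

It remains to write these two theorems in the coordinates of [6].

### 3.2. Primal feasibility

Assume (A1) and (A2). Take $G$ with $\mathcal AG=b$ and $K=\ker\mathcal A$. With $Z=X$ and $Y=S=-\mathcal A^*y$, we have $-\langle G,Y\rangle=b^Ty$. So (3) and (4) become the test programs of [6, §3.1]:

$$\begin{aligned}&\text{minimize }\lambda&&\text{subject to}\quad \mathcal AX=b,\quad X+\lambda I\succeq0,\quad\lambda+M\ge0,\\ &\text{maximize }b^Ty-\gamma M&&\text{subject to}\quad \mathcal A^*y+S=0,\quad\operatorname{trace}S+\gamma=1,\quad S\succeq0,\quad\gamma\ge0.\end{aligned}$$

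An improving ray amounts to a vector $y$ with $-\mathcal A^*y\succeq0$ and $b^Ty>0$. The residual $\|\mathcal AX-b\|$ and the distance from $X$ to $G+K$ agree up to constant factors. Our four types are thus those of [6], and Theorem 3.1 gives [6, Thm. 3.1].

For $\widehat Y=\widehat S=-\mathcal A^*\widehat y-\sigma I\succ0$ and $\widehat Z=\widehat X=\widehat S^{-1}$, the first line of (6) reads

$$\mathcal AX=(1-\mu)b+\mu\mathcal A\widehat X,\qquad S=-\mu\sigma I-\mathcal A^*y.$$

Hence (6) is the homotopy $(\mathrm H^P_\mu)$ of [6]. By (A1), $y$ is an affine function of $(S,\mu)$. Theorem 3.2 therefore gives a smooth path that converges in $\mathbb P^{N+1}\times\mathbb R^{N+m+1}$ and solves both programs. This is [6, Thm. 3.2].

### 3.3. Dual feasibility

Assume (A1). Take $G=C$ and $K=\operatorname{range}\mathcal A^*$, so that the four types are those of (SDP-D) in [6]. Put $\nu=-\lambda$, $S=Z-\nu I$, and $(X,\beta)=(Y,\gamma)$. After negating the objectives, (3) and (4) become the test programs of [6, §3.2]:

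$$\begin{aligned}&\text{maximize }\nu&&\text{subject to}\quad \mathcal A^*y+\nu I+S=C,\quad S\succeq0,\quad M-\nu\ge0,\\ &\text{minimize }\langle C,X\rangle+\beta M&&\text{subject to}\quad \mathcal AX=0,\quad\operatorname{trace}X+\beta=1,\quad X\succeq0,\quad\beta\ge0.\end{aligned}$$

Their common value is $-\overline p$, and Theorem 3.1 gives [6, Thm. 3.5].

For $\widehat Z=\widehat S=C-\mathcal A^*\widehat y-\sigma I\succ0$ and $\widehat Y=\widehat X=\widehat S^{-1}$, the first line of (6) reads

$$S+\nu I=C-\mu\sigma I-\mathcal A^*y,\qquad\mathcal AX=\mu\mathcal A\widehat X.$$

Hence (6) is the homotopy $(\mathrm H^D_\mu)$ of [6]. By (A1), $(S,y,\nu,\mu)$ and $(Z,\lambda,\mu)$ are affine functions of each other. Theorem 3.2 therefore gives a smooth path that converges in $\mathbb R^{N+1}\times\mathbb P^{N+m+1}$ and solves both programs. This is [6, Thm. 3.6].

## 4. Example

In the feasibility tests, an endpoint at infinity proves that the value of (3) is not attained. This relies on attainment in (4). The following example, which is not needed above, shows that the last statement of Theorem 2.3(3) does not hold for each component separately.

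**Example 4.1.** With $y=(t,w,r)$, consider the instance of (SDP-D)

$$\text{maximize }t\quad\text{subject to}\quad\begin{bmatrix}0&t\\t&r\end{bmatrix}\oplus\begin{bmatrix}0&w\\w&1\end{bmatrix}\oplus\begin{bmatrix}w&t\\t&1\end{bmatrix}\succeq0.$$

Its value $0$ is attained at $y=0$. For $\epsilon>0$, let $u=(1/(8\epsilon^3),-\epsilon)$, $v=(1/(2\epsilon),-\epsilon)$, and $X^0=0\oplus uu^T\oplus vv^T$. Then $\langle X^0,C-\mathcal A^*y\rangle=2\epsilon^2-t$ for all $y$. So $X^0$ is primal feasible with value $2\epsilon^2$, and the gap is zero.

Start (H) at $\widehat y=0$ and $\widehat S=C+I$, so that $C_\mu=C+\mu I$. For $y'=(\mu^{1/4},\mu^{1/2},\mu^{-1/2})$, the matrix $S'=C_\mu-\mathcal A^*y'$ is positive semidefinite. Along the path,

$$b_\mu^Ty=b_\mu^Ty'+\langle X,S'-S\rangle\ge b_\mu^Ty'-6\mu=\mu^{1/4}+O(\mu^{1/2}).$$

If $y$ were bounded, the first block would give $t^2\le\mu(r+\mu)$ and hence $b_\mu^Ty=O(\mu^{1/2})$, a contradiction. The dual component of the endpoint is therefore at infinity, although the dual value is attained.

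## 5. Conclusion

Under their original hypotheses, the feasibility tests and convergence theorems of [6] follow from a barrier minimization, a determinant, the identity (2), and a least squares problem. The deepest result quoted is the analytic implicit function theorem. The argument also proves two facts that [6] uses when reading off the outcome of a test: the coordinate $\lambda$ tends to the optimal value even if the path diverges, and the path diverges only if that value is not attained.
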